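# Rent or Refute: The Exact Price of an Unknown Horizon for Bandits with Cost Subsidy

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-armed bandits with cost subsidy (MAB-CS), the learner seeks the cheapest arm whose mean reward reaches a fixed fraction of that of a reference arm. Pairwise Elimination and its successors take the horizon $T$ as an input. We ask what this input is worth. We show that, at the scale of the worst-case regret, the problem is equivalent to multislope ski rental. Playing a slightly infeasible arm is renting, and sampling the reference until that arm is refuted is buying.

For Gaussian rewards, a known reference arm and any $K\ge3$ distinct costs, the equivalence yields exact constants. The best factor by which an anytime policy can track the instance-wise optimal known-horizon regret is $e/(e-1)$ in expectation and $2$ in probability. We also determine the anytime minimax constant for every cost vector. It exceeds the known-horizon constant by a factor between $1/\Gamma(5/3)\approx1.108$ and $(3/2)^{2/3}\approx1.310$, and both ends are sharp. When the reference is the unknown best arm, the minimax constants are unchanged, but for some costs $e/(e-1)$ is unattainable.

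## 1 Introduction

Many repeated decisions come with a trusted but expensive default. A company that answers queries with a large language model might switch to a smaller one if it were 95% as accurate. It knows the prices, but it must learn the accuracies, including that of the default. MAB-CS (Sinha et al., 2021) models such problems. Juneja, Joe-Wong and Yağan (2025) introduced its known reference arm setting and the Pairwise Elimination (PE) algorithm. PE compares candidates with the reference in order of cost, and reuses the reference samples from one comparison to the next.

Suppose a cheap arm misses the quality threshold by a small amount. Ruling it out takes many pulls of the expensive reference, and whether those pulls pay off depends on how long the service will run. The company seldom knows this. We determine how much regret that ignorance causes.

### 1.1 The MAB-CS Setting

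There are $K\ge3$ arms with known costs $c_1<\dots<c_K$. Arm $i$ yields independent $\mathcal N(\mu_i,1)$ rewards, where $\mu\in[0,1]^K$ is unknown. For a subsidy factor $\alpha$, put $\beta=1-\alpha$ and $\mu_{\rm CS}=\beta\max_{j\in\mathcal L}\mu_j$. We consider two settings.

- **Known reference arm:** $\mathcal L=\{K\}$ and $0\le\alpha<1$. Arms more expensive than the reference have been discarded.
- **Subsidized best reward:** $\mathcal L=[K]$ and $0<\alpha<1$.

The optimal arm $a^*$ is the cheapest arm with $\mu_i\ge\mu_{\rm CS}$. The quality and cost gaps are $\Delta_{Q,i}=\mu_{\rm CS}-\mu_i$ and $\Delta_{C,i}=c_i-c_{a^*}$. Writing $n_i(T)$ for the number of pulls of arm $i$, we study the sum of cost and quality regret,
$$\hat R_T=\sum_i\big(\Delta_{C,i}^++\Delta_{Q,i}^+\big)n_i(T),\qquad R_T(\mu)=\mathbb E\hat R_T .$$
Other positive weightings amount to rescaling the costs. The relevant scales are
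$$\Lambda_T=\tfrac23\beta^2\log T,\qquad r_T=(\Lambda_TT^2)^{1/3}.$$
We fix $K$, $\alpha$ and the costs. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ terms are uniform in $\mu$.

A policy may be randomized and may depend on $T$. It is *anytime* if it does not depend on $T$. It is *near-minimax* if $\sup_\mu R_T(\mu)\le T^{2/3+o(1)}$, the best possible exponent. Like consistency, this condition excludes policies that gamble on one instance.

### 1.2 Key Contributions

Our main contribution is a reduction in both directions between the known reference arm setting and a ski rental problem. The sample paths of every near-minimax policy are rental strategies, and one algorithm can execute any rental strategy. Neither direction loses a constant factor. This gives the following prices for not knowing the horizon.

| Criterion | Known reference arm | Subsidized best reward |
|---|---|---|
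| Instance-wise, in expectation | exactly $\frac e{e-1}$ | in $[\frac e{e-1},e]$, and above $\frac e{e-1}$ for some costs |
| Instance-wise, in probability | exactly $2$ | at least $2$ |
| Worst case | determined for all costs, in $[\frac1{\Gamma(5/3)},(\frac32)^{2/3}]$ | the same |

The results are asymptotic and their error terms decay slowly, so we make no empirical claims. We leave open the exact instance-wise prices in the subsidized best reward setting.

## 2 Related Work

**Bandits with Cost Subsidy:** For bounded rewards, Sinha et al. (2021) prove worst-case bounds $\Omega(K^{1/3}T^{2/3})$ and $O(K^{1/3}T^{2/3}\sqrt{\log T})$. Juneja et al. (2025) give logarithmic instance-dependent bounds, and Juneja et al. (2026) improve them with the COF algorithm and a joint lower bound. We use the alternative instance from that joint bound. When the threshold is unknown, the algorithms behind these guarantees all take $T$ as an input. We know of no earlier study of the value of this input in MAB-CS. That small gaps may not be worth resolving also appears in best-arm identification with sampling costs (Harding and Kandasamy, 2025).

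**Unknown Horizons:** In ordinary bandits, anytime policies attain the minimax rate (Degenne and Perchet, 2016), and doubling preserves such rates up to constants (Besson and Kaufmann, 2018). The horizon does matter for regret tails (Salomon and Audibert, 2011). For prediction with two experts, Luo and Schapire (2014) separated the anytime and fixed-horizon constants, and Harvey et al. (2020) found the exact anytime constant.

**Ski Rental:** The ratios $2$ and $e/(e-1)$ for ski rental are due to Karlin et al. (1988, 1994). Irani et al. (2002) and Lotker et al. (2008) extended them to several slopes with cumulative purchases. Lotker et al. also obtain the ratio $e$ when purchases do not accumulate, and they compute optimal strategies from a differential equation. Lemma A.1 restates these ratios, and Lemma A.2 adapts that equation to the budget $s^{2/3}$.

## 3 Algorithms and Analysis

Consider quality gaps of order $r_T/T$. Taking $T^{2/3}$ samples of each arm costs $o(r_T)$ and reveals these gaps with probability tending to one. This is not enough to justify leaving a cheap arm. Leaving a feasible arm by mistake costs order $T$, so a near-minimax policy needs error probability about $T^{-1/3}$. For a gap $\Delta$, that takes $\Lambda_T/\Delta^2$ reference samples. The learner thus knows what evidence it can buy and at what price, and only the horizon is uncertain.

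**The rental problem.** Fix $\mu$ and $\Lambda>0$. There are *levels* $1,\dots,a^*$, and level $i$ has rent $\Delta_{Q,i}^+$ per unit time. One unit of arm $j\in\mathcal L$ has price $\Delta_{C,j}^+$. Level 1 is always available. Holdings $(x_j)_{j\in\mathcal L}$ *unlock* level $i\ge2$ if
$$\sum_{j\in\mathcal L}x_jg_{ij}^2\ge\Lambda,\qquad g_{ij}=\Big(\beta\mu_j-\max_{k<i}\mu_k\Big)^+ .$$

A *strategy* specifies holdings and an unlocked level, right-continuously in time. Holdings never decrease and the rent never increases. Its cost $J(s)$ is the price of the holdings at time $s$ plus the rent paid so far. If $s$ is known in advance, the least possible cost is
$$W(s)=\min_{i\le a^*}\{s\Delta_{Q,i}^++B_i\},\qquad B_1=0,\quad B_i=\min_{j\in\mathcal L:\,g_{ij}>0}\frac{\Lambda\Delta_{C,j}^+}{g_{ij}^2}.$$
Our benchmark $V_T(\mu)$ is $W(T)$ with $\Lambda=\Lambda_T$. Choosing the first level with rent at most $r_T/T$ shows that $V_T=O(r_T)$.

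**Competitiveness.** Put $\gamma_T=10\,T^{-1/3}(\log T)^{1/4}$. Call $\mu$ *$T$-regular* if no difference $\beta\mu_j-\mu_k$ with $j\in\mathcal L$ and $k<a^*$ lies in $(0,2\gamma_T)$. The excluded gaps are $o(r_T/T)$, yet they can change $a^*$ and hence every price. Exact ties are allowed, and our worst-case results do not assume regularity.

A near-minimax anytime policy is *$C$-competitive* if $R_T(\mu)\le CV_T(\mu)+o(r_T)$ for all $T$-regular $\mu$. It is *$C$-competitive in probability* if, for every $\eta>0$, $\Pr(\hat R_T>CV_T+\eta r_T)\to0$ uniformly over such $\mu$.

**Ladders.** When only one arm can be bought, the rental problem reduces after scaling to a *ladder* $y=(y_1>\dots>y_m>0)$. Its levels have rents $y_1,\dots,y_m$ and $y_{m+1}=0$. Level $i$ is unlocked once total spending reaches $b_i$, where $b_1=0$ and $b_i=y_{i-1}^{-2}$.

Let $\phi$ be the largest convex nonincreasing function on $[0,\infty)$ with $\phi(b_i)\le y_i$ for all $i$. Extend it by $\phi(x)=y_1$ for $x<0$. Define $A(y)$ as the least $C$ for which the solution of
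$$x(s)=Cs^{2/3}-\int_0^s\phi(x(u))\,du\tag{1}$$
stays nonnegative. Let $A_m$ be the supremum of $A(y)$ over ladders with $m$ positive rents, and put
$$\kappa=\max_{1\le m\le K-2}A_m\,(c_K-c_{m+1})^{1/3}.$$
Lemma A.3 shows that $A_1=1/\Gamma(5/3)$ and $\sup_mA_m=3(3/4)^{2/3}$.

### 3.1 Known Reference Arm Setting

**Theorem 3.1 (Lower bounds for the known reference arm setting).**

(a) Every near-minimax policy satisfies $R_T(\mu)\ge(1-o(1))V_T(\mu)$ for all $\mu$.

(b) A $C$-competitive policy has $C\ge e/(e-1)$. A policy that is $C$-competitive in probability has $C\ge2$.

(c) Every anytime policy satisfies $\limsup_T\sup_\mu R_T(\mu)/r_T\ge\kappa$.

The proof is in Appendix B. Our algorithm, Rent-or-Refute (RoR), matches each of these bounds. It runs in epochs and never discards samples. An epoch ending at round $H\ge4$ uses
$$N=\lceil H^{2/3}\rceil,\quad \delta=H^{-1/3}(\log H)^{1/8},\quad L=\tfrac13\log H+2\log\log H,\quad \rho(n)=\sqrt{2L/n}.$$
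With $\hat\mu_k$ the current empirical mean, arm $k$ is *refuted* if
$$\hat\mu_k+\rho(n_k)<\theta:=\beta\max_{j\in\mathcal L}\big(\hat\mu_j-\rho(n_j)\big).$$
This is the elimination check of asymmetric PE at a different confidence level.

Let $\tilde\mu_k$ be the mean of the first $N$ samples of arm $k$, clipped to $[0,1]$. Tildes denote quantities computed from $\tilde\mu$. The *estimated problem* is the rental problem of $\tilde\mu$ with $\Lambda=\Lambda_H$ and two changes.

- The first arm $\tilde a$ with $\tilde\Delta_{Q,\tilde a}<\gamma_H$ is treated as optimal. It is the last level, its rent is $0$, and the prices are $(c_j-c_{\tilde a})^+$.
- A level $i\ge2$ must be unlocked by a single arm $j\in\mathcal L$ with $\tilde g_{ij}\ge\gamma_H$ and $\tilde\Delta_{Q,j}\le H^{-1/6}$. The empirically best arm $\tilde\ell\in\mathcal L$ always qualifies.

> **Function 1: Epoch$(H)$**
>
> 1. *Pilot.* While some arm has fewer than $N$ samples, pull a least-sampled arm.
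> 2. *Plan.* Using fresh randomness, draw a strategy for the estimated problem. Let $i_t$ be its level at time $t$ and $j_t$ the arm that unlocks it.
> 3. In each remaining round $t$, counted from the start of the epoch:
>    - *Buy.* If $i_t\ge2$ and $n_{j_t}<2\beta^2L/(\tilde g_{i_tj_t}-5\delta)^2$, pull $j_t$.
>    - *Rent.* Otherwise pull the cheapest unrefuted arm, or arm $K$ if there is none.

> **Algorithm 1: Rent-or-Refute**
>
> - If $T$ is known, run one epoch with $H=T$.
> - Otherwise draw $\xi$ uniformly from $[0,1]$ and run consecutive epochs ending at $H_n=\lceil(n+\xi)^{(n+\xi)/4}\rceil$, for $n\ge4$.

The random offset makes it unlikely that $T$ falls soon after an epoch boundary. Replanning therefore does not affect the leading constant.

**Theorem 3.2 (Matching upper bounds for RoR).** Each of the following guarantees holds for a suitable rule in the Plan step.

(a) With $T$ known, RoR is near-minimax and $R_T(\mu)\le V_T(\mu)+o(r_T)$ for all $T$-regular $\mu$.

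(b) Anytime RoR is $\frac e{e-1}$-competitive. With another rule, it is $2$-competitive in probability.

(c) Anytime RoR satisfies $\sup_\mu R_T(\mu)\le(\kappa+o(1))r_T$.

The proof is in Appendix C. By the two parts (a), $V_T$ is the optimal known-horizon regret of near-minimax policies on all regular instances at once, up to $o(r_T)$. The constants in (b) therefore measure the price of the horizon alone.

**Corollary 3.3 (Worst-case price of an unknown horizon).** Let $R_T^*$ be the minimax regret when $T$ is known. Then $\kappa r_T/R_T^*$ converges to a limit in
$$\big[\,1/\Gamma(5/3),\ (3/2)^{2/3}\,\big].$$
The limit equals the left endpoint when $K=3$. For $c_i=i/K$, it tends to the right endpoint as $K\to\infty$.

Remark C.2 shows that RoR can keep these guarantees while also having logarithmic regret on fixed instances, as PE does.

### 3.2 Subsidized Best Reward Setting

**Theorem 3.4 (Bounds for the subsidized best reward setting).** Theorem 3.1, Theorem 3.2(a) and (c), and Corollary 3.3 hold unchanged, and RoR can be made $e$-competitive. However, if $K=5$ and $c_4-c_3=\frac8{25}(c_5-c_3)$, then every $C$-competitive policy has $C>1.584>e/(e-1)$.

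The difference comes from sample reuse. With a known reference, every sample bought for one comparison counts fully toward the next. Here the cheapest evidence against one arm may be useless against the next.

## Appendix A: Preliminaries on Rental Problems

**Lemma A.1 (Competitive strategies; Irani et al., 2002; Lotker et al., 2008).**

(a) A ladder has a deterministic strategy with $J\le2W$ and a randomized strategy with $\mathbb EJ\le\frac e{e-1}W$.

(b) Every rental problem, including an estimated one, has a randomized strategy with $\mathbb EJ\le eW$ that unlocks each level through a single arm.

*Proof.* (a) At time $s$, occupy the level that is optimal for the horizon $h=s/U$. Its rent is the right derivative $W'(h)$, and its price is $W(h)-hW'(h)$. Hence
$$J(s)=UW(h)+W(h)-hW'(h).$$
For $U=1$ this is at most $2W(s)$. If $U$ has density $e^u/(e-1)$ on $[0,1]$, then
$$\mathbb EJ(s)=\frac1{e-1}\int_0^1\frac d{du}\big[e^uuW(s/u)\big]du=\frac e{e-1}W(s).$$

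(b) The case $W\equiv0$ is trivial. Otherwise use the budgets $e^{n+\zeta}$, $n\in\mathbb Z$, with $\zeta$ uniform on $[0,1]$. While $d$ is the smallest budget exceeding $W(s)$, occupy a level that is optimal for the horizon $\sup\{h:W(h)<d\}$. If this horizon is infinite, take the last level. Buy the level through its cheapest arm.

This phase costs at most $d$. Summing over phases gives $J(s)\le\frac e{e-1}d$, and $\mathbb Ed=(e-1)W(s)$. ∎

Call a nondecreasing curve $F$ *approachable* if, for every $\eta>0$, some randomized strategy has $\mathbb EJ(s)\le(1+\eta)F(s)+\eta$ on $[0,1/\eta]$. Freezing that strategy at time $1/\eta$ and letting $\eta\to0$ gives the usual averaging bound. For every independent random horizon $S$ with finite mean,
$$\mathbb EF(S)\ge\inf_{\text{deterministic strategies}}\mathbb EJ(S).\tag{2}$$

If $S$ is exponential with mean $h$, the expected rent paid up to $S$ is $h$ times the expected rent at $S$. Every strategy therefore satisfies
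$$\mathbb EJ(S)=\mathbb E\big[\text{spending}(S)+h\cdot\text{rent}(S)\big]\ge W(h).\tag{3}$$

On a ladder, any continuous nondecreasing $x(\cdot)\ge0$ can be rounded to a strategy. Draw $\zeta$ uniformly from $[0,1]$. For consecutive vertices $b<b'$ of $\phi$, move from one to the next when $x(s)$ reaches $b+\zeta(b'-b)$. This gives
$$\mathbb EJ(s)\le x(s)+\int_0^s\phi(x(u))\,du.\tag{4}$$

**Lemma A.2 (Worst-case cost of a ladder).** For a ladder $y$ and $C\ge0$, the following are equivalent, and they hold exactly when $C\ge A(y)$.

1. The curve $Cs^{2/3}$ is approachable.
2. The solution $x$ of (1) stays nonnegative.
3. Some randomized strategy has $\mathbb EJ(s)\le Cs^{2/3}$ for all $s$.

*Proof.* The function $\phi$ is Lipschitz, say with constant $c$, so (1) has a unique solution. Clearly 3 implies 1.

Assume 1, and let $X(s)\ge0$ be the expected spending of the strategy for $\eta$. By Jensen's inequality, its expected rent is at least $\phi(X(s))$. Subtracting (1) and using that $\phi$ is nonincreasing, we get
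$$(X-x)^+(s)\le\eta(1+Cs^{2/3})+c\int_0^s(X-x)^+(u)\,du\qquad(s\le1/\eta).$$
Gronwall's inequality gives $x(s)\ge-\eta(1+Cs^{2/3})e^{cs}$. Letting $\eta\to0$ proves 2.

Assume 2. We have $x'=\frac23Cs^{-1/3}-\phi(x)$. On an interval where $x'<0$, this expression is nonincreasing. So if $x'$ were ever negative, $x$ would tend to $-\infty$. Thus $x$ is nondecreasing, and (4) gives 3.

Finally, the set of $C$ satisfying 1 is closed and upward closed. It is nonempty by the upper bound in the next proof. ∎

**Lemma A.3 (Evaluating the constants).** Let $\lambda(y)=\sup_{s>0}W(s)/s^{2/3}$. Then $\lambda(y)\le3\cdot2^{-2/3}$ and
$$\lambda(y)/\Gamma(5/3)\le A(y)\le(3/2)^{2/3}\lambda(y).$$
If $m=1$, then $\lambda(y)=1$ and $A(y)=1/\Gamma(5/3)$. Moreover $\sup_mA_m=A_\infty:=3(3/4)^{2/3}$.

*Proof.* The first level with rent at most $z$ has price at most $z^{-2}$. Hence $W(s)\le\min_z(sz+z^{-2})=3(s/2)^{2/3}$.

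*Upper bound.* For $0<x<b_{m+1}$, take a supporting line of $\phi$ at $x$, with slope $-1/h$. Then $x+h\phi(x)\le W(h)\le\lambda h^{2/3}$. Maximizing over $h$ gives $\phi(x)\le qx^{-1/2}$, where $q=2(\lambda/3)^{3/2}$. This also holds for $x\ge b_{m+1}$, where $\phi=0$. Now apply (4) to $x(s)=as^{2/3}$ and use
$$\min_a\big(a+\tfrac32qa^{-1/2}\big)=(3/2)^{2/3}\lambda .$$

*Lower bound.* By (2) and (3), $A(y)\Gamma(5/3)h^{2/3}\ge W(h)$ for every $h$.

*The case $m=1$.* Multiplying $y$ by $z$ rescales time by $z^{-3}$ and cost by $z^{-2}$. This preserves $A$ and $\lambda$, so take $y=(1)$. Then $W(s)=\min(s,1)$, and for $C=1/\Gamma(5/3)$ equation (1) has the nonnegative solution
$$x(s)=1-\frac1{\Gamma(2/3)}\int_0^\infty e^{-u}(s+u)^{-1/3}du .$$

*Long ladders.* The bounds above give $A_m\le A_\infty$. For the converse, fix $z>1$ and $D>1$. Take $y_k=2z^{1-k}$, with $m$ so large that $b_{m+1}\ge3D^{2/3}$. Since $A_\infty=\min_a(a+\frac32a^{-1/2})<3$, every level satisfies
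$$b_is^{-2/3}+\tfrac32y_is^{1/3}\ge A_\infty/z\qquad(1\le s\le D).$$
Let $S\in[1,D]$ have $\Pr(S>s)=s^{-2/3}$ for $1\le s<D$. Then $\mathbb ES^{2/3}=1+\frac23\log D$. A strategy occupying level $i(s)$ has
$$\mathbb EJ(S)\ge\int_1^D\Big(\tfrac23s^{-5/3}b_{i(s)}+s^{-2/3}y_{i(s)}\Big)ds\ge\frac{2A_\infty}{3z}\log D .$$
Apply (2), then let $D\to\infty$ and $z\to1$. ∎

## Appendix B: Lower Bounds

Lemmas B.1 and B.2 and the proof of Theorem 3.1 apply to both settings. The first lemma follows the change of measure of Lai and Robbins (1985).

**Lemma B.1 (Leaving cheap arms requires evidence).** Fix a near-minimax policy and $\eta\in(0,1)$. With probability $1-o(1)$, for every $2\le i\le a^*$,
$$\sum_{k\ge i}n_k(T)\ge\eta T\quad\Longrightarrow\quad\sum_{j\in\mathcal L}n_j(T)g_{ij}^2\ge(1-\eta)\Lambda_T .$$

*Proof.* Fix $i$, and let $E$ be the event on the left. Define $\mu'\in[0,1]^K$ by lowering $\mu_j$ by $g_{ij}/\beta$ for each $j\in\mathcal L$. The arms $k<i$ are unchanged, and the best of them is feasible under $\mu'$. So under $\mu'$, each pull of an arm $k\ge i$ has cost regret at least $c_i-c_{i-1}$. Markov's inequality gives $\Pr_{\mu'}(E)\le T^{-1/3+o(1)}$.

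Under $\mu$, the log-likelihood ratio of $\mu$ to $\mu'$ is $I+M$, where
$$I=\sum_{j\in\mathcal L}\frac{n_j(T)g_{ij}^2}{2\beta^2},\qquad\mathbb E\,e^{zM-z^2I}=1\ \text{ for all }z .$$
Put $l=\frac13\log T$. The implication fails exactly on $E\cap\{I<(1-\eta)l\}$. Split this event according to whether $M\le\eta l/2$. On the first part change measure, and on the second use the identity with $z=\eta/4$. The probability of failure is at most
$$e^{(1-\eta/2)l}\Pr\nolimits_{\mu'}(E)+e^{-\eta^2l/16}=o(1).$$
A union bound over $i$ completes the proof. ∎

*Proof of Theorem 3.1(a).* Work on the event of Lemma B.1. Let $i\le a^*$ be the largest index with $\sum_{k\ge i}n_k(T)\ge\eta T$, and let $i'\le i$ minimize $\Delta_{Q,i'}^+$.

The lemma applies to $i'$ if $i'\ge2$, so the cost regret is at least $(1-\eta)B_{i'}$. If $i<a^*$, the arms $k\le i$ receive at least $(1-\eta)T$ pulls, so the quality regret is at least $(1-\eta)T\Delta_{Q,i'}^+$. This bound is trivial if $i=a^*$. Hence $\hat R_T\ge(1-\eta)V_T$, and $\eta$ was arbitrary. ∎

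**Instances that realize a ladder.** Fix a ladder $y$ with $m\le K-2$. Put $w=c_K-c_{m+1}$ and $\epsilon=(w\Lambda_\tau/\tau)^{1/3}$. For large $\tau$, define
$$\mu^\tau_k=\beta-\epsilon y_k\ \ (k\le m),\qquad\mu_k^\tau=\beta\ \ (m<k<K),\qquad\mu_K^\tau=1 .$$
Then $a^*=m+1$, and only $j=K$ has $g_{ij}>0$. In the subsidized best reward setting, this uses $\beta^2<\beta$.

Measure time in units of $\tau$ and cost in units of $\tau\epsilon$. The rental problem of $\mu^\tau$ with $\Lambda=\Lambda_\tau$ then becomes the ladder $y$. For fixed $s>0$ and $T=\lceil s\tau\rceil$, the instance is eventually $T$-regular, and
$$\frac{V_T(\mu^\tau)}{\tau\epsilon}\to W(s),\qquad\frac{r_T}{\tau\epsilon}\to w^{-1/3}s^{2/3}.\tag{5}$$

For Theorem 3.4 we use a variant with $K=5$, $y=(5,1)$ and $\mu_4^\tau=1-\epsilon/\beta$. Its rescaled rental problem is also independent of $\tau$, and both regularity and (5) remain valid.

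**Lemma B.2 (Sample paths are rental strategies).** Fix a near-minimax anytime policy and one of these families. Let $F$ be continuous, concave and nondecreasing, with $F(0)=0$. Suppose that for every $s>0$,
$$\limsup_{\tau\to\infty}R_{\lceil s\tau\rceil}(\mu^\tau)/(\tau\epsilon)\le F(s).$$
Then $F$ is approachable in the rescaled problem. If instead $\Pr\big(\hat R_{\lceil s\tau\rceil}/(\tau\epsilon)>F(s)+\eta\big)\to0$ for all $s,\eta>0$, then $F$ is approachable by deterministic strategies.

*Proof.* Let $1/\eta\ge3$ be an integer and let $\tau$ run through its multiples. Put $s_n=n\eta$ for $0\le n\le\eta^{-2}$. Since the policy is anytime, Lemma B.1 holds at all the horizons $s_n\tau$, $n\ge1$, along a single run with probability $1-o(1)$. We build a strategy from each such run.

Set $i_0=1$. Let $i_n$ be the largest $i\le m+1$ such that $\sum_{k\ge i}n_k(s_{n'}\tau)\ge\eta s_{n'}\tau$ for some $1\le n'\le n$. On $[s_n,s_{n+1})$, occupy level $i_n$ and hold $n_j(s_n\tau)/(1-2\eta)$ units of each $j\in\mathcal L$. These holdings unlock the level for large $\tau$, because $\Lambda_{s_{n'}\tau}/\Lambda_\tau\to1$. Their price is at most the cost regret divided by $1-2\eta$.

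Let $\sigma_k$ be the time the strategy spends at levels at most $k$ before $s_n$. Its total rent is $\sum_{k\le m}(y_k-y_{k+1})\sigma_k$. At the grid time $\sigma_k-\eta$ its level was at most $k$. So the arms $1,\dots,k$ have received at least $(1-\eta)(\sigma_k-\eta)\tau$ pulls. Summing with weights $y_k-y_{k+1}$ bounds the quality regret from below, and we obtain
$$(1-2\eta)J(s_n)\le\hat R_{s_n\tau}/(\tau\epsilon)+\eta y_1 .$$

Under the first hypothesis, draw a run conditioned on the event of Lemma B.1. Under the second, pick one run in that event on which all the assumed bounds at the grid times hold. In either case, for large $\tau$,
$$(1-2\eta)\,\mathbb EJ(s_n)\le F(s_n)+\eta(1+y_1).$$
For $s_{n-1}\le s\le s_n$, we have $J(s)\le J(s_n)$ and $F(s_n)\le F(s)+F(\eta)$. Letting $\eta\to0$ proves the lemma. ∎

*Proof of Theorem 3.1(b).* Take $y=(1)$. By (5) and Lemma B.2, a $C$-competitive policy makes $C\min(s,1)$ approachable. Then (2) and (3) with $h=1$ give $C(1-1/e)\ge1$.

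For competitiveness in probability, the approaching strategies are deterministic. Suppose the strategy for $\eta$ reaches level 2 at time $\sigma$. If $\sigma>1/\eta$, then $1/\eta\le(1+\eta)C+\eta$, which fails for small $\eta$. Otherwise
$$1+\sigma\le(1+\eta)C\min(\sigma,1)+\eta,$$
which forces $C\ge(2-\eta)/(1+\eta)$. Hence $C\ge2$. ∎

*Proof of Theorem 3.1(c).* If the limit superior is a finite number $C$, the policy is near-minimax. By (5) and Lemma B.2, the curve $Cw^{-1/3}s^{2/3}$ is approachable for every ladder with $m\le K-2$. Lemma A.2 gives $C\ge w^{1/3}A(y)$. Maximizing over $y$ and $m$ gives $C\ge\kappa$. ∎

*Proof of the separation in Theorem 3.4.* In the variant family, the rents are $5,1,0$. Let $u$ and $v$ be the amounts spent on arms 4 and 5. Level 2 requires $50u+25v\ge1$, and level 3 requires $v\ge1$. Thus $W(s)=\min(5s,\frac1{50}+s,1)$.

Choose $S$ with $\Pr(S\ge s)=Q(s)/e$, where
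$$Q(s)=\begin{cases}e^{1-200s},&s\le1/200,\\1,&1/200<s\le1/100,\\\frac12e^{-(s-1/100)},&s>1/100.\end{cases}$$
Then
$$e\,\mathbb EW(S)=\int_0^\infty W'Q=\frac{e-1}{50}+\frac e{200}+\frac{1-e^{-0.97}}2<0.3585 .$$

Consider a strategy that leaves level 1 at time $\sigma$, having spent $(u,v)$, and reaches level 3 at time $\sigma'\ge\sigma$. Either time may be infinite. Then
$$e\,\mathbb EJ(S)\ge\Big[4\!\int_0^\sigma\!Q+Q(\sigma)u+\big(Q(\sigma)-Q(\sigma')\big)v\Big]+\Big[\int_0^{\sigma'}\!Q+Q(\sigma')\Big].$$
If $\sigma'\le1/100$, the second bracket is at least $1$. Otherwise it equals $\frac e{200}+\frac12$, and the first bracket is at least $e/50$ in both of the following cases.

- If $\sigma>1/100$, its integral term alone is at least $e/50$.
- If $\sigma\le1/100$, then $Q(\sigma')\le Q(\sigma)/2$. Its last two terms total at least $Q(\sigma)(u+v/2)\ge Q(\sigma)/50$, and its integral term is at least $(e-Q(\sigma))/50$.

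Therefore $e\,\mathbb EJ(S)\ge\frac e{40}+\frac12>0.5679$. Lemma B.2 and (2) give $C\ge0.5679/0.3585>1.584$. ∎

## Appendix C: Analysis for RoR

This appendix also covers both settings. Draw all rewards in advance, and let $\hat\mu_{k,n}$ be the mean of the first $n$ rewards of arm $k$. For an epoch ending at $H$, define
$$\mathcal C=\{|\hat\mu_{k,n}-\mu_k|\le\rho(n)\ \ \forall k,\ n\le H\},\qquad\mathcal G=\{|\hat\mu_{k,n}-\mu_k|\le\delta\ \ \forall k,\ n\ge N\}.$$

We bound $\Pr(\mathcal C^c)$ by peeling, as in Garivier and Cappé (2011). Cover $[1,H]$ by $O(L\log H)$ blocks whose endpoints have ratio $q=1+1/L$. By the Gaussian maximal inequality, a given arm violates the bound in a given block with probability at most $2e^{-L/q}\le2e^{1-L}$. For $\mathcal G$, apply Ville's inequality to the martingales $\exp(\pm\delta n(\hat\mu_{k,n}-\mu_k)-n\delta^2/2)$. This gives
$$\Pr(\mathcal C^c)=O(H^{-1/3}),\qquad\Pr(\mathcal G^c)\le2K\exp\big(-\tfrac12(\log H)^{1/4}\big).\tag{6}$$

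**Lemma C.1 (An epoch executes its strategy).** Let $\tilde J$ be the cost of the planned strategy in the estimated problem. The realized regret in the first $t$ rounds of the epoch is at most
$$(1+o(1))\,\tilde J(t)\,\mathbf 1_{\mathcal G}+2\gamma_Ht+Z,$$
where $Z\ge0$ and $\mathbb EZ=O(H^{2/3})$.

*Proof.* The pilot costs $O(H^{2/3})$. By (6), the event $\mathcal C^c$ contributes $O(H^{2/3})$ in expectation.

*A crude bound on $\mathcal C$.* The arm $a^*$ is never refuted, so Rent rounds have no cost regret. The arm $k$ played in a Rent round satisfies
$$\mu_k+2\rho(n_k)\ge\theta\ge\mu_{\rm CS}-2\rho(N).\tag{7}$$
Its quality regret is thus at most $4\rho(N)$. Since $\tilde g_{i_tj_t}-5\delta\ge\gamma_H/2$, there are $O(L/\gamma_H^2)=O(H^{2/3}\sqrt{\log H})$ Buy rounds. So the regret on $\mathcal C$ is $O(H^{2/3}\sqrt{\log H})$. By (6), $\mathcal C\setminus\mathcal G$ contributes $o(H^{2/3})$ in expectation. From now on, assume $\mathcal C\cap\mathcal G$.

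*Buy rounds.* We have $\tilde\Delta_{Q,a^*}\le2\delta<\gamma_H$. Hence $\tilde a\le a^*$, and the estimated prices are at least the true ones. Since $\delta=o(\gamma_H)$ and $2\beta^2L\sim\Lambda_H$, each arm is bought at most $1+o(1)$ times as much as the strategy holds. The cost regret is therefore at most $1+o(1)$ times the strategy's spending. Each Buy round has quality regret at most $H^{-1/6}+2\delta$, for a total of $o(H^{2/3})$.

*Rent rounds.* Suppose arm $k$ is played while the strategy is at level $i$.

If $k>i$, then arm $i$ is refuted, so $\mu_i<\theta$. By (7), $\Delta_{Q,k}^+\le\Delta_{Q,i}^++2\rho(n_k)$. This also holds when $k=i$. The terms $\rho(n_k)$ sum to $O(\sqrt{HL})$. Also, $\Delta_{Q,i}^+$ exceeds the estimated rent by at most $2\gamma_H$. Since the estimated rent is nonincreasing, its sum over rounds is at most its integral.

If $k<i$, let $j$ be the arm that unlocks level $i$. The Buy condition failed, so
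$$\beta\rho(n_j)\le\tilde g_{ij}-5\delta\le\beta\tilde\mu_j-\tilde\mu_k-5\delta .$$
Hence $\theta\ge\tilde\mu_k+\beta(\hat\mu_j-\tilde\mu_j)+5\delta\ge\mu_k+2\delta$. By (7), $n_k\le2L/\delta^2$. Such rounds contribute $O(\rho(N)L/\delta^2)=o(H^{2/3})$ in total.

Adding these contributions proves the lemma. ∎

*Proof of Theorem 3.2 and of the upper bounds in Theorem 3.4.*

**Step 1: the planning rules.** Restrict the estimated problem to purchases of $\tilde\ell$. Delete every level whose rent is not below all earlier rents. In the known reference arm setting, this leaves the optimal cost $\tilde W$ unchanged.

Since $\tilde g_{i\tilde\ell}=\min_{k<i}\tilde\Delta_{Q,k}$, what remains is a ladder with $m\le\tilde a-1$ and all costs multiplied by $p^{1/3}$, where
$$p=\Lambda_H(c_{\tilde\ell}-c_{\tilde a})^+\le\Lambda_H(c_K-c_{m+1}).$$
If $m=0$ or $p=0$, a strategy of zero cost exists and we use it. Otherwise $1\le m\le K-2$. Define $\kappa_0$ like $\kappa$, with $\lambda(y)$ in place of $A(y)$. For every $\tilde\mu$,
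$$\tilde W(t)\le\kappa_0\Lambda_H^{1/3}t^{2/3}.\tag{8}$$

We use the following rules.

- For (a), stay at a level attaining $\tilde W(T)$.
- For (b), use the two strategies of Lemma A.1(a).
- For $e$-competitiveness, use Lemma A.1(b) on the full estimated problem.
- For (c), use Lemma A.2 on the ladder with $C=A_m$. This gives $\mathbb E[\tilde J(t)\mid\tilde\mu]\le\kappa\Lambda_H^{1/3}t^{2/3}$.

Under each rule, Lemma C.1 shows that a complete epoch has expected regret $O(r_H)$ on every instance.

**Step 2: completed epochs are negligible.** Put $\psi(v)=\frac14v\log v$, and choose $v$ with $\psi(v)=\log T$. Suppose $H_{n-1}<T\le H_n$. Then $n-1+\xi\le v-\vartheta$, where $\vartheta$ is the fractional part of $v-\xi$ and is uniform on $[0,1)$. Hence
$$H_{n-1}\le2Te^{-\vartheta\psi'(v-1)}.$$
The epoch ends grow at least geometrically. The completed epochs therefore have expected regret
$$O\big(\mathbb E\,r_{H_{n-1}}\big)=O\big(r_T/\psi'(v-1)\big)=o(r_T).$$

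**Step 3: the current epoch.** We have $H_n/H_{n-1}=O(n^{1/4})$, while $\log T$ has order $n\log n$. So for large $T$, the current epoch has $T\le H\le T(\log T)^{1/4}$. Consequently $\Lambda_H\sim\Lambda_T$, $H^{2/3}=o(r_T)$ and $\gamma_HT=o(r_T)$. These relations also hold when $T$ is known. Lemma C.1 and Step 2 give
$$\hat R_T\le(1+o(1))\,\tilde J(T)\,\mathbf 1_{\mathcal G}+Z',\qquad Z'\ge0,\quad\mathbb EZ'=o(r_T).\tag{9}$$
This proves (c). Together with (8), it shows that every rule is near-minimax.

**Step 4: regular instances.** Let $\mu$ be $T$-regular and assume $\mathcal G$. Since $\gamma_H\le\gamma_T$, we have $\tilde a=a^*$, so the estimated prices are exact. Each estimated rent exceeds the true rent by at most $2\delta$.

Let level $i$ attain $V_T$. If $i\ge2$, let arm $j$ attain $B_i$. Regularity gives $g_{ij}\ge2\gamma_H$, so $\tilde g_{ij}\ge\gamma_H$ and $\tilde g_{ij}\ge(1-o(1))g_{ij}$.

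If $\tilde\Delta_{Q,j}\le H^{-1/6}$, then arm $j$ unlocks level $i$ in the estimated problem at price at most $(1+o(1))B_i$. Otherwise $\tilde g_{i\tilde\ell}\ge\tilde\Delta_{Q,j}>H^{-1/6}$, and arm $\tilde\ell$ unlocks it at price $O(H^{1/3}\log H)$. In all cases,
$$\tilde W(T)\le V_T+o(r_T)\quad\text{on }\mathcal G .$$

The randomness of the strategy is independent of the rewards. Taking expectations in (9) therefore gives the factors $1$, $e/(e-1)$ and $e$. For the deterministic strategy, $\tilde J\le2\tilde W$ on every run. Markov's inequality for $Z'$ then gives the factor $2$ in probability. ∎

*Proof of Corollary 3.3.* By (8) and (9), $R_T^*\le(\kappa_0+o(1))r_T$. Policies within $1$ of the minimax value are therefore near-minimax. Apply Theorem 3.1(a) to $\mu^\tau$ with $\tau=T/s$. By (5),
$$\liminf_TR_T^*/r_T\ge w^{1/3}W(s)/s^{2/3}$$
for every $s>0$ and every ladder with $m\le K-2$. Hence the limit in the corollary is $\kappa/\kappa_0$.

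Lemma A.3 gives the stated range and the value for $K=3$. For $c_i=i/K$, we have $c_K-c_{m+1}\to1$ for each fixed $m$, so $\kappa\to A_\infty$. Since $\kappa_0\le3\cdot2^{-2/3}$, the ratio tends to $(3/2)^{2/3}$. ∎

**Remark C.2 (Logarithmic regret on fixed instances).** Give the following rule priority in every round once each arm has been sampled. If all instances $\mu'$ with $|\mu'_k-\hat\mu_k|\le\sqrt{8\log H/n_k}$ for every $k$ have the same optimal arm, play that arm.

These intervals fail during an epoch with probability $O(H^{-3})$, and otherwise the new rounds have no regret. All the bounds above therefore remain valid.

Now fix $\mu$ with $\Delta=\min_{i\le a^*}|\Delta_{Q,i}|>0$. When the intervals hold, the rule applies as soon as every arm has more than $128\log H/\Delta^2$ samples. Once $N$ exceeds this number, any round not covered by the rule is a pilot pull of an arm with at most that many samples. Hence $R_T(\mu)=O(\log T/\Delta^2)$, plus a constant depending on $\mu$.
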